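\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Conditional Lower Bounds for Universal Tensor Completion\\
on Fixed Quasirandom Patterns of Order Three}
\author{Claude}
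\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted HOSVD algorithm of Chao, Huang and Needell approximately recovers every bounded low-rank tensor from a deterministic sampling pattern whose unfoldings are spectrally close to a rank-one weight. If running time is ignored, a weaker condition suffices: the pattern only needs small discrepancy on boxes. We show, under worst-case complexity assumptions, that no efficient algorithm works under the weaker condition at any order $n\ge3$. For every small constant $\varepsilon$, we construct patterns of discrepancy at most $\varepsilon$ on which least squares recovers noiseless rank-two sign tensors with mean squared error $O(\varepsilon)$. No polynomial-time algorithm guarantees error $1-20\varepsilon$ on these patterns, unless 3SAT has randomized subexponential-time algorithms. If some language in UP has no subexponential-size circuits, the lower bound holds on one fixed sequence of patterns, even after unlimited preprocessing. For matrices there is no such gap.
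\end{abstract}

\section{Introduction}

Multiway data are often recorded only in part, and tensor completion uses low-rank structure to estimate what is missing. Most guarantees assume that the observed positions are random. In applications they are frequently fixed by an instrument or a survey design. One then wants a \emph{universal} guarantee, valid for all low-rank tensors on that one pattern.

For matrices, Foucart et al.\ \cite{FNPPW} obtained such a guarantee by comparing the pattern with a rank-one weight in the spectral norm. Chao, Huang and Needell \cite{CHN} extended the approach to tensors. They asked for which patterns and rank-one weights a small weighted error can be achieved efficiently, and showed that a weighted HOSVD succeeds when every unfolding of the pattern is spectrally close to that of the weight.

This condition is much stronger than what is needed statistically. For the constant weight, it suffices that every box $I_1\times\cdots\times I_n$ receives about its proportional share of the samples. Such a pattern is called \emph{quasirandom}, and it can have $O(d)$ entries when each dimension is $d$. For matrices, quasirandomness also suffices for efficient recovery.

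\medskip
\noindent{\bf Main questions.} Can an efficient algorithm complete low-rank tensors on every quasirandom pattern? If not, does each quasirandom pattern at least admit an efficient algorithm designed specially for it?

\subsection{Contributions}
We answer both questions negatively, under worst-case assumptions, for every order $n\ge3$.

The first answer assumes that 3SAT has no randomized subexponential-time algorithms. For each small constant $\varepsilon$, no polynomial-time algorithm can then guarantee an error substantially below that of the zero estimate on patterns of discrepancy $\varepsilon$. The hard tensors are noiseless, have entries $\pm1$, and have Tucker rank at most $(2,2,1,\dots,1)$. The sample size may be anywhere between $64nd/\varepsilon^2$ and $d^{n-\gamma}$, for any fixed $\gamma>0$.

The second answer assumes that some problem with unique witnesses, such as integer factoring, has no subexponential-size circuits. The same lower bound then holds on a single sequence of patterns chosen in advance. This matches the formulation in \cite{CHN}, where the pattern is a parameter of the problem and only the observed values are input.

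Our reductions take subexponential time, so we do not prove NP-hardness in the usual sense. They do not use the PCP theorem.

\subsection{Organization}
Section~\ref{sec:background} reviews earlier work and states the problem. Section~\ref{sec:results} contains the results, and Section~\ref{sec:outline} describes the hard patterns. The proofs are in Appendices~\ref{app:upper}--\ref{app:reduction}.

\section{Related Work, Background, and Problem Statement}\label{sec:background}

\subsection{Matrix and Tensor Completion}
Heiman, Schechtman and Shraibman \cite{HSS} showed that max-norm minimization completes matrices on expander patterns. Harris and Zhu \cite{HZ} and Harris, L\'opez, Read and Zhu \cite{HLRZ} proved analogous bounds for tensors on hypergraph expanders, using estimators that are not known to be efficient.

Hardt, Meka, Raghavendra and Weitz \cite{HMRW} proved conditional hardness of fitting a low-rank matrix to given entries. In our setting the observations essentially determine the tensor, and the estimate need not have low rank. The closest lower bound is that of Barak and Moitra \cite{BM}. It relates completion from fewer than about $d^{3/2}$ random entries to the refutation of random 3XOR, and so rests on an average-case conjecture. Our assumptions are worst-case, and our patterns are structured and may be much larger.

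\subsection{Constraint Problems on Pseudorandom Hypergraphs}
Completing a sign tensor is closely related to solving parity equations on a hypergraph. H{\aa}stad \cite{Has} proved optimal hardness for three variables per equation. Austrin, Brown-Cohen and H{\aa}stad \cite{ABH} obtained this on fixed hypergraphs, in the model of Feige and Jozeph \cite{FJ}. These results do not provide quasirandom hypergraphs. When the expansion of the hypergraph has a suitable efficient certificate, the problem becomes easy \cite{AJT,AMX}.

Khot's quasi-random PCP \cite{Khot} has subexponential size and a large constant number of queries, and its hypergraph is quasirandom on unsatisfiable inputs. We need three queries, and a hypergraph that is quasirandom on \emph{satisfiable} inputs too.

Several of our ingredients adapt known ideas. The recursion in Lemma~\ref{lem:tower} is modeled on the Grassmannian complexes built from low-rank matrices by Golowich \cite{Gol} and iterated by Dikstein, Liu and Wigderson \cite{DLW}. Lemma~\ref{lem:gap} is a version of the rank gap for moment matrices due to Khot and Saket \cite{KS} and Guruswami, Ren and Tang \cite{GRT}. See also Kudria and Luo \cite{KL} for hardness of decoding linear codes below half their distance. Noisy linearity tests, folding and covering arguments are standard in PCP constructions \cite{Has,Khot}. We prove the versions that we need.

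\subsection{Preliminaries and Notation}
All tensors have order $n$ and size $d\times\cdots\times d$. The Tucker rank is the tuple of ranks of the $n$ unfoldings, and a \emph{sign tensor} has entries $\pm1$. We write $\avg(\mathcal X)$ for the mean of all entries and $\avg_\Omega(\mathcal X)$ for the mean over $\Omega\subseteq[d]^n$.

\begin{definition}[Discrepancy]
Let $\mathcal C$ be the convex hull of the rank-one sign tensors. The discrepancy of a nonempty pattern is
$\disc(\Omega)=\max_{\mathcal X\in\mathcal C}|\avg_\Omega(\mathcal X)-\avg(\mathcal X)|$.
\end{definition}

The set $\mathcal C$ contains all outer products of vectors in $[-1,1]^d$ and is closed under entrywise products. We use four published facts.

\begin{itemize}
\item[(F1)] \emph{Linearity testing} \cite{BLR}. A map $f$ between finite abelian groups differs from some homomorphism on a fraction at most $6\,\PP\{f(x+y)\ne f(x)+f(y)\}$ of its domain.
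\item[(F2)] \emph{Tensorization of maximal correlation} \cite{Wit}. Let $(X_i,Y_i)$ be independent pairs with $\Var\E[g(Y_i)\mid X_i]\le\lambda^2\Var g(Y_i)$ for all $g$ and $i$. Then the same inequality holds for the pair of tuples $(X_i)_i$, $(Y_i)_i$.
\item[(F3)] \emph{Grothendieck's inequality}; see \cite{AN,HSS}. For matrices, the unit ball of the max-norm lies between $\mathcal C$ and $2\mathcal C$. A number between $\|B\|_{\infty\to1}=\max_{f,g\in\{\pm1\}^d}f^TBg$ and twice that value can be computed in polynomial time.
\item[(F4)] \emph{Isolation} \cite{VV}. There is a randomized polynomial-time map on 3-CNF formulas that preserves unsatisfiability and makes a satisfiable $N$-variable formula uniquely satisfiable with probability at least $c/N$, for an absolute constant $c>0$.
\end{itemize}

\subsection{The Problem under Study}
In \cite{CHN}, the error for a rank-one weight $\mathcal W$ is $\|\mathcal W^{(1/2)}\boxdot(\hT-\T)\|_F/\|\mathcal W^{(1/2)}\|_F$, where powers and products are entrywise. Our lower bounds already hold for the constant weight $\mathcal W\equiv|\Omega|/d^n$. The square of this error is then
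\[
\err(\hT,\T)=d^{-n}\|\hT-\T\|_F^2 .
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Problem:} Universal Completion on a Quasirandom Pattern

\smallskip
{\bf Parameters:}
\begin{itemize}
\item constants $n\ge3$, $\varepsilon\in(0,1/20)$ rational, and $\gamma\in(0,1)$;
\item a polynomial-time computable integer $M=M(d)$ with $64nd/\varepsilon^2\le M\le d^{n-\gamma}$ for all large $d$;
\item an \emph{admissible} pattern $\Omega$, meaning $M/2\le|\Omega|\le2M$ and $\disc(\Omega)\le\varepsilon$.
\end{itemize}
{\bf Goal:} For every sign tensor $\T$ of Tucker rank at most $(2,2,1,\dots,1)$, given the entries $\T_\Omega$, return a tensor $\hT$ of any rank with $\err(\hT,\T)\le1-20\varepsilon$.
\end{minipage}}
\end{center}

Each of our two lower bounds uses one of the following hypotheses. Recall that UP consists of the languages with a polynomial-time verifier that accepts at most one witness for each input.

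\medskip
\noindent{\bf Hypothesis A.} For some $\gamma_0>0$, 3SAT on $N$ variables has no bounded-error randomized algorithm running in time $2^{O(N^{\gamma_0})}$.

\smallskip
\noindent{\bf Hypothesis B.} For some $\gamma_0>0$, some language in UP has no circuits of size $2^{O(N^{\gamma_0})}$ on inputs of length $N$.

\medskip
Hypothesis A is the assumption of \cite{Khot} and follows from the randomized exponential time hypothesis. Hypothesis B holds if factoring $N$-bit integers requires circuits of size $2^{N^c}$ for some $c>0$.

\section{Main Results}\label{sec:results}

\subsection{General Upper Bound}
We first record what is possible without a limit on running time. The argument is a routine variant of those in \cite{HSS,HLRZ}.

\begin{proposition}\label{prop:upper}
Let $K$ be the set of tensors with Tucker rank at most $(r_1,\dots,r_n)$ and entries bounded by $\beta$ in absolute value, and put $r_*=\prod_kr_k$. Suppose that we observe $\T_\Omega+\mathcal Z_\Omega$, where $\mathcal Z$ has independent $\mathcal N(0,\sigma^2)$ entries. With probability at least $1-e^{-nd}$, for all $\T\in K$, the least squares estimate over $K$ satisfies
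\[
\err(\hT,\T)\le4r_*^2\beta^2\disc(\Omega)+8r_*\beta\sigma\sqrt{nd/|\Omega|}.
\]
For $n=2$, a semidefinite program achieves this bound with $2r_*$ in place of $r_*$.
\end{proposition}

In the boxed problem, least squares therefore has error at most $64\varepsilon$.

\subsection{Lower Bounds for Efficient Algorithms}

\begin{theorem}[The pattern is part of the input]\label{thm:input}
Assume Hypothesis A, and fix $n,\varepsilon,\gamma,M$ as in the boxed problem. No randomized polynomial-time algorithm with input $(\Omega,\T_\Omega)$ meets the goal with probability at least $2/3$ for every admissible $\Omega$ and every allowed $\T$.
\end{theorem}

\begin{theorem}[The pattern is fixed]\label{thm:fixed}
Assume Hypothesis B, and fix $n,\varepsilon,\gamma,M$ as in the boxed problem. There is a sequence of admissible patterns $\Omega_j\subseteq[d_j]^n$, with $d_j\to\infty$, such that no family of Boolean circuits of size polynomial in $d_j$ meets the goal on $\Omega_j$ for all large $j$. The circuits may depend on $\Omega_j$ arbitrarily.
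\end{theorem}

Both theorems remain true if $\T$ is also promised to differ from a rank-one sign tensor in at most an $\varepsilon$ fraction of its entries.

\begin{remark}[Comparison with weighted HOSVD]
Let $\lambda_k$ be the spectral norm of the mode-$k$ unfolding of $\mathcal W^{(-1/2)}\boxdot\boldsymbol1_\Omega-\mathcal W^{(1/2)}$. For the constant weight and no noise, \cite[Theorem B.1]{CHN} gives
\[
\err(\hT,\T)^{1/2}\le3\beta\sum_kr_k\,\lambda_k/\sqrt{|\Omega|}.
\]
Testing an unfolding against a rank-one sign tensor shows that $\disc(\Omega)\le\lambda_k/\sqrt{|\Omega|}$. By Proposition~\ref{prop:upper}, an inefficient estimator can replace $\lambda_k/\sqrt{|\Omega|}$ by $\disc(\Omega)^{1/2}$, at a cost depending on the rank. Under Hypothesis A, no polynomial-time algorithm can replace it by any function of $\disc(\Omega)$ that tends to zero with $\disc(\Omega)$, whatever the dependence on the rank.
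\end{remark}

\begin{remark}[Sharpness]
Order three cannot be lowered, by Proposition~\ref{prop:upper}. Rank two cannot be lowered for noiseless sign tensors. Indeed, if $\T$ has rank one, Gaussian elimination modulo $2$ finds a consistent rank-one sign tensor, whose error is at most $2\disc(\Omega)$. The threshold $1-20\varepsilon$ is within $20\varepsilon$ of the error of $\hT=0$. Finally, at the smallest allowed $M$ the hard patterns have discrepancy $O(\sqrt{nd/|\Omega|})$, which is the standard bound for a uniformly random pattern.
\end{remark}

\section{The Hard Patterns}\label{sec:outline}

We start from a formula with public variables $y$ and witness variables $w$. Indices of the tensor are labeled by low-degree polynomials over $\F_2$, taken modulo the clauses and the polynomials in $y$ alone. An observed position has the form
\[
\bigl((x_1,a),\,(x_2,b),\,x_3\bigr),\qquad x_1+x_2+x_3=ab .
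\]
A satisfying assignment evaluates all these polynomials and so defines a rank-two sign tensor. The relation above lets us compute its observed entries from $y$ alone.

The difficulty is to make the pattern quasirandom while keeping $d$ subexponential. We draw $x_1$ and $x_2$ from a sum of many small random subspaces, which we call carriers. A few elements of a carrier are only weakly correlated with it, yet a function that is linear on most carriers is close to a globally linear one. Appendix~\ref{app:carriers} constructs carriers from few random bits. Appendix~\ref{app:disc} shows that the discrepancy can then be large only if some nonzero linear functional is biased on the products $ab$. Appendix~\ref{app:reduction} rules this out when witnesses are unique.

\section{Conclusions}
Small discrepancy makes universal completion statistically possible at every order. Under Hypothesis A it suffices for efficient completion only for matrices. Under Hypothesis B, designing the algorithm for the pattern does not remove the obstruction.

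Two questions remain. We do not know whether a polynomial-time reduction exists; our constants grow like a tower in the depth of a recursion. Our results also do not cover the stronger requirement that the pattern be close to the weight in the tensor spectral norm, which is the condition stated in \cite{HLRZ}.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

For each unfolding of a tensor in $K$, choose a basis of rows of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Expanding in all modes gives $K\subseteq r_*\beta\,\mathcal C$. Thus $\mathcal X=\hT-\T$ lies in $2r_*\beta\,\mathcal C$, and
\[
\err(\hT,\T)\le\avg_\Omega(\mathcal X\boxdot\mathcal X)+4r_*^2\beta^2\disc(\Omega).
\]
Optimality of $\hT$ gives $\|\mathcal X_\Omega\|_F^2\le2\langle\mathcal Z_\Omega,\mathcal X\rangle$. There are at most $2^{nd}$ rank-one sign tensors, so with probability at least $1-2^{nd}e^{-2nd}$ we have $\max_{\mathcal U\in\mathcal C}\langle\mathcal Z_\Omega,\mathcal U\rangle\le2\sigma\sqrt{nd|\Omega|}$. This proves the bound. For $n=2$, minimize instead over the max-norm ball of radius $r_*\beta$ and use (F3). \qed

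\section{Construction of Carriers}\label{app:carriers}

From now on $\F=\F_2$, and $\F$-vector spaces are finite. \emph{Samples} of a random subspace $V$ are vectors that, given $V$, are independent and uniform in $V$. For an $\F$-valued function $s$, let $\eta_V(s)=\PP\{s|_V\text{ is not linear}\}$.

\begin{definition}[Carrier]
Let $\nu$ be a random element of an $\F$-vector space $U$. A random subspace $V\subseteq U$ with $|V|\le C$ is a \emph{$(k,\lambda,C)$-carrier for $\nu$} if it has the following properties.
\begin{itemize}
\item \emph{Mixing.} Every real function $g$ of $k$ samples of $V$ satisfies $\Var\E[g\mid V]\le\lambda^2\Var g$.
\item \emph{Rigidity.} For every $s:U\to\F$ there is a linear $\Delta:U\to\F$ with $\PP\{s|_V\ne\Delta|_V\}\le C\eta_V(s)$.
\item \emph{Covering.} For every $B\subseteq U$, we have $\PP\{\nu\in B\}\le C\,\PP\{V\cap B\ne\emptyset\}$.
\end{itemize}
\end{definition}

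Let $E=\F^m$. A \emph{random pure tensor} in $E^{\otimes D}$ is $c_1\otimes\cdots\otimes c_D$ with independent uniform $c_i\in E$. By induction on $D\ge1$, every nonzero linear functional $W$ satisfies
\begin{equation}\label{eq:dist}
2^{-D}\le\PP\{W(c_1\otimes\cdots\otimes c_D)\ne0\}\le1/2 .
\end{equation}
In this appendix, constants in $O(\cdot)$ depend on $D,k,\lambda$ but never on $m$.

\subsection{Carriers for Pure Tensors}

\begin{lemma}\label{lem:color}
For every $L\ge2$ and $\lambda>0$ there is $J$ such that the following holds for all $\F$-vector spaces $X,Y$. Let $c\in X^J$, $\omega\in Y^J$ and $\kappa\in\{0,\dots,L-1\}^J$ be independent and uniform, and put $M_t=\sum_{j:\kappa_j=t}c_j\otimes\omega_j$. Then every real function $g$ of $(M_t)_{t\ne0}$ satisfies $\Var\E[g\mid c,\omega]\le\lambda^2\Var g$.
\end{lemma}

\begin{proof}
Normalize so that $\E g=0$ and $\E g^2=1$. For a fixed coloring $\kappa$, view $g$ as a function $g_\kappa$ of $(c,\omega)$. Its Fourier coefficients are indexed by $\phi\in(X^*\times Y^*)^J$, and
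\[
\Var\E[g\mid c,\omega]=\sum_{\phi\ne0}\bigl(\E_\kappa\widehat g_\kappa(\phi)\bigr)^2 .
\]
Call $\kappa$ good if each color occurs at least $J/(2L)$ times. By Cauchy--Schwarz,
$\sum_\phi(\E_\kappa1_{\rm bad}\,\widehat g_\kappa(\phi))^2\le\PP\{\text{bad}\}$.

Let $|\phi|$ be the number of $j$ with $\phi_j\ne0$. Since $g_\kappa$ ignores the coordinates of color $0$, the coefficient $\widehat g_\kappa(\phi)$ vanishes unless all these $j$ have nonzero color. Hence
\begin{equation}\label{eq:cs}
\bigl(\E_\kappa1_{\rm good}\,\widehat g_\kappa(\phi)\bigr)^2\le(1-1/L)^{|\phi|}\,\E_\kappa1_{\rm good}\,\widehat g_\kappa(\phi)^2 .
\end{equation}

Fix a good $\kappa$. If $A$ is an invertible matrix indexed by one color class, then $(c,\omega)\mapsto(Ac,A^{-T}\omega)$ on that class preserves every $M_t$. So $\widehat g_\kappa$ is constant on the orbits of the dual action of the product of these general linear groups. If $\phi\ne0$, then evaluating it at a suitable fixed vector of $X$ or of $Y$ gives a nonzero binary vector on some color class. A uniform group element sends this vector to a uniform nonzero vector on that class. The average of $(1-1/L)^{|\phi|}$ over the orbit is therefore at most $q=(1-\frac1{2L})^{J/(2L)}$.

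It follows that the sum of \eqref{eq:cs} over $\phi\ne0$ is at most $q$. The variance is thus at most $2q+2\PP\{\text{bad}\}$, which tends to $0$ as $J\to\infty$.
\end{proof}

\begin{lemma}\label{lem:tower}
For all $D\ge0$, $k\ge1$ and $\lambda>0$ there is $C$ such that, for every $m$, a random pure tensor in $E^{\otimes D}$ has a $(k,\lambda,C)$-carrier. A spanning list of length $O(1)$ can be computed from $O(m)$ random bits in time $m^{O(1)}$.
\end{lemma}

\begin{proof}
For $D=0$ the pure tensor is $1$, and we take $V=\F$. For $D\ge1$, take $J$ from Lemma~\ref{lem:color} with parameters $16^k$ and $\lambda/2$. Let $V'$ be the carrier for $(D-1,2J,\lambda/2)$. For $j\in[J]$ and $p,q\in[2]$, draw samples $\omega_{jq}$ of $V'$ and independent uniform $c_{jp}\in E$. Set
\[
V=\operatorname{span}\{c_{jp}\otimes\omega_{jq}:\ j\in[J],\ p,q\in[2]\}.
\]
The bounds on size, randomness and time are immediate.

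\emph{Covering.} For a set $B$ and a fixed $c$, apply covering for $V'$ to $\{\omega:c\otimes\omega\in B\}$. If $V'$ meets this set, then $\omega_{11}$ lies in it with probability at least $1/|V'|$. Now average over $c=c_{11}$.

\emph{Mixing.} Write $k$ samples of $V$ as random combinations of the spanning vectors. Let $\kappa_j\in\F^{4k}$ list all coefficients with index $j$. The samples are functions of the sums
\[
\sum_{j:\kappa_j=t}(c_{j1},c_{j2})\otimes(\omega_{j1},\omega_{j2}),\qquad t\ne0 .
\]
Let $g$ be a function of the samples. Lemma~\ref{lem:color}, applied given $V'$ with $X=E^2$ and $Y=(V')^2$, yields
\[
\Var\bigl(\E[g\mid V',c,\omega]\bigm|V'\bigr)\le\tfrac14\lambda^2\Var(g\mid V').
\]
Mixing for $V'$, applied to the function $\E[g\mid\omega]$ of $2J$ samples, yields $\Var\E[g\mid V']\le\frac14\lambda^2\Var g$. Since $\E[g\mid V]=\E[g\mid V',c,\omega]$, the law of total variance gives mixing for $V$.

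\emph{Rigidity.} Let $\eta=\eta_V(s)$ and $s_c(\omega)=s(c\otimes\omega)$. For uniform $c,c'$ and samples $\omega,\omega'$ of $V'$, each of the identities
\[
s_c(\omega+\omega')=s_c(\omega)+s_c(\omega'),\qquad s_{c+c'}(\omega)=s_c(\omega)+s_{c'}(\omega)
\]
fails with probability at most $\eta$. As $|V'|=O(1)$, the first gives $\E_c\eta_{V'}(s_c)=O(\eta)$. Rigidity of $V'$ then gives linear functionals $W_c$ with $\PP\{s_c(\omega)\ne W_c(\omega)\}=O(\eta)$.

By the second identity, $W_c+W_{c'}+W_{c+c'}$ is nonzero at $\omega$ with probability $O(\eta)$. By \eqref{eq:dist} and covering, any nonzero functional is nonzero at $\omega$ with probability bounded below by a constant. So $\PP\{W_{c+c'}\ne W_c+W_{c'}\}=O(\eta)$. By (F1), the map $c\mapsto W_c$ agrees with a linear map outside a fraction $O(\eta)$ of $E$.

This gives a linear $W$ on $E^{\otimes D}$ with $\PP\{s(c\otimes\omega)\ne W(c\otimes\omega)\}=O(\eta)$. Except with probability $O(\eta)$, the function $s$ is linear on $V$ and agrees with $W$ on all $4J$ spanning vectors. In that case $s|_V=W|_V$.
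\end{proof}

\subsection{Carriers in Quotient Spaces}
Rigidity need not pass to a quotient, because the linear functional it provides need not vanish on the kernel. The next lemma enforces this by a telescoping identity, which plays the role of a sum-check. One subspace serves many quotients at once, and this is what allows a fixed pattern.

\begin{lemma}\label{lem:quot}
For all $D,k\ge1$ and $\lambda>0$ there is $C$ such that the following holds. Let $m\ge2$, let $\Phi:E^{\otimes D}\to U$ be a linear surjection, and let $K\ne0$ be a subspace of $U$. Let $\nu$ be the image under $\Phi$ of a random pure tensor. There is a random subspace $V\subseteq U$ such that, for every $K'\subseteq K$ of codimension at most one in $K$:
\begin{enumerate}
\item[(i)] the image $V'$ of $V$ in $U/K'$ is a $(k,\lambda,C)$-carrier for the image of $\nu$;
\item[(ii)] $V'$ contains $K/K'$ with probability at least $1/C$.
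\end{enumerate}
A spanning list for $V$ of length $O(1)$ can be computed from $O(m)$ random bits in time $m^{O(1)}$.
\end{lemma}

\begin{proof}
Put $X=E^{\otimes D}$, with standard basis $(e_j)_{j\in[m]^D}$ and the usual dot product. Choose a linear $\Pi:X\to X$ with image $\Phi^{-1}(K)$. Let $B(a,b)=\langle\Pi a,b\rangle$, a nonzero bilinear form. Define $\Gamma_0:X^{\otimes3}\to X$ by
\[
\Gamma_0(a\otimes b\otimes c)=B(a,b)\,c .
\]

Let $S$ be the nilpotent shift $e_1\mapsto e_2\mapsto\cdots\mapsto e_m\mapsto0$ on $E$. Let $S_i$ be the operator on $X^{\otimes3}$ that applies $S$ to the $i$th factor of both $b$ and $c$. Let $P$ apply $e_1e_1^T$ to all factors of $b$ and $c$. Set
\[
Q=\prod_{i=1}^D(I+S_i),\qquad\Gamma=\Gamma_0Q^{-1}.
\]
Since $Q^{-1}=\prod_i\sum_{t<m}S_i^t$, we have, with $\mathbf1=(1,\dots,1)$,
\[
\Gamma(a\otimes e_{\mathbf1}\otimes e_{\mathbf1})=\sum_jB(a,e_j)e_j=\Pi a .
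\]
Hence
\begin{equation}\label{eq:image}
\operatorname{im}(\Gamma P)=\Phi^{-1}(K).
\end{equation}

Let $Z$ be the cyclic shift on $E$. Let $\mathcal G$ consist of the tensor products of $3D$ matrices from $\{I,\,I+S,\,Z,\,Z+e_1e_1^T\}$. These operators are invertible, and their span contains $P$ and $Q$. Take $V_0\subseteq X^{\otimes3}$ from Lemma~\ref{lem:tower} with parameters $(3D,k|\mathcal G|,\lambda)$, and define
\[
V=\sum_{g\in\mathcal G}\Phi\Gamma g\,V_0 .
\]
Fix $K'$. Let $\Phi'$ be $\Phi$ followed by the quotient map, and let $\Psi=\Phi'\Gamma$. Then $V'$ contains $\Psi QV_0$ and $\Psi PV_0$. Below, $e=a\otimes b\otimes c$, where $a,b,c$ are independent random pure tensors in $X$.

\emph{Mixing, covering and (ii).} A sample of $V'$ can be written as $\sum_g\Psi gv_g$ with samples $v_g$ of $V_0$, so mixing is inherited from $V_0$. We have $\Psi Qe=B(a,b)\Phi'c$, and $B(a,b)=1$ with probability at least $4^{-D}$, independently of $c$. So covering is inherited as well. If $K'\ne K$, then $\Psi P$ maps onto the line $K/K'$ by \eqref{eq:image}. Now (ii) follows from \eqref{eq:dist} and covering for $V_0$.

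\emph{Rigidity.} Let $s:U/K'\to\F$ and $\eta=\eta_{V'}(s)$. We may assume that $\eta$ is below a small constant, since otherwise the claim is trivial for large $C$. In particular $s(0)=0$. By \eqref{eq:dist}, two linear functionals that agree at $e$ with probability $1-O(\eta)$ are then equal.

Rigidity of $V_0$ gives linear functionals $W_g$ such that, with probability $1-O(\eta)$,
\begin{equation}\label{eq:event}
s\text{ is linear on }V'\quad\text{and}\quad s(\Psi gv)=W_g(v)\ \text{ for all }g\in\mathcal G,\ v\in V_0 .
\end{equation}
Put $W=W_I$. By covering, $s(\Psi ge)=W_g(e)$ with probability $1-O(\eta)$. Since $ge$ has the law of $e$, also $s(\Psi ge)=W(ge)$ with probability $1-O(\eta)$. Hence $W_g=Wg$. Using \eqref{eq:event} and covering again, we get, with probability $1-O(\eta)$,
\begin{equation}\label{eq:two}
WQe=s(\Psi Qe)=B(a,b)\,s(\Phi'c),\qquad WPe=s(\Psi Pe).
\end{equation}

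Fix a pair $(a,b)$ with $B(a,b)=1$ for which the first identity fails with probability $O(\eta)$ over $c$. Then $W_*(c)=WQ(a\otimes b\otimes c)$ is linear and equals $s(\Phi'c)$ with probability $1-O(\eta)$. Substituting back into \eqref{eq:two} gives $WQ=W_*\Gamma_0$, that is, $W=W_*\Gamma$.

The map $\Psi P$ takes values in $K/K'$, which has at most two elements. Since $s(0)=0$, the function $s\circ\Psi P$ is linear, and so it equals $WP$ by \eqref{eq:two}. By \eqref{eq:image}, this means that $W_*=s\circ\Phi'$ on $\Phi^{-1}(K)$. In particular $W_*$ vanishes on $\ker\Phi'$. Thus $W_*=\Delta\Phi'$ for a linear $\Delta$, and $W=\Delta\Psi$. On the event \eqref{eq:event} we conclude that $s|_{V'}=\Delta|_{V'}$.
\end{proof}

\section{From Carriers to Small Discrepancy}\label{app:disc}

Let $a,b$ be independent random variables with finite ranges. For a real function $h(a,b)$, let $\|h\|_\op$ be the maximum of $\E f(a)g(b)h(a,b)$ over $\E f^2,\E g^2\le1$. We use the standard bounds
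\begin{equation}\label{eq:op}
\|h\|_\op^2\le\E h^2,\qquad\|h\|_\op^4\le\E\,h(a,b)h(a',b)h(a,b')h(a',b'),
\end{equation}
where $a',b'$ are independent copies of $a,b$.

\begin{theorem}\label{thm:amp}
For every $\varepsilon>0$ there are $k,\lambda,\tau>0$ such that the following holds for every $C$ and all $R\ge R_0(\varepsilon,C)$. Let $V\subseteq U$ be a $(k,\lambda,C)$-carrier for $\nu=\nu(a,b)$. Suppose that
\begin{equation}\label{eq:hyp}
\|(-1)^{\Delta(\nu)}\|_\op\le\tau\quad\text{for every nonzero linear }\Delta:U\to\F .
\end{equation}
Independently of $(a,b)$, take independent copies $V_1,\dots,V_R$ of $V$ and samples $x_1,x_2$ of $V_1+\cdots+V_R$. Put $x_3=x_1+x_2+\nu$. Then all functions $F,G,H$ with values in $[-1,1]$ satisfy
\[
\bigl|\E F(x_1,a)G(x_2,b)H(x_3)-\E F(x_1,a)\,\E G(x_2,b)\,\E H(x_3)\bigr|\le\varepsilon .
\]
\end{theorem}

The order of quantifiers matters: $\tau$ does not depend on $C$.

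\begin{proof}
Write $\mathbf V=V_1\times\cdots\times V_R$. Given $\mathbf V$, the variables $F(x_1,a)$ and $G(x_2,b)$ are independent. By mixing and (F2), their covariance is at most $\lambda^2$ in absolute value. It therefore suffices to prove that $|\E FGH|\le\varepsilon/6$ whenever $\E H(x_1)=0$. Indeed, for general $H$ we apply this to $(H-\E H(x_1))/2$, once with $F,G$ and once with $F=G=1$. The total error is at most $2\varepsilon/3+\lambda^2$, and we take $\lambda^2\le\varepsilon/3$.

So assume $\E H(x_1)=0$. For $\alpha=(\alpha_1,\dots,\alpha_R)\in\mathbf V^*$ and $u\in U$, put
\[
h_\alpha(u)=\E_{\mathbf v\in\mathbf V}\,H\Bigl(u+\sum_iv_i\Bigr)(-1)^{\alpha(\mathbf v)},\qquad N_\alpha=\|h_\alpha(\nu)\|_\op .
\]
Let $\widehat F_a$ and $\widehat G_b$ be the Fourier transforms on $\mathbf V$ of $F(\sum_iv_i,a)$ and $G(\sum_iv_i,b)$. By Cauchy--Schwarz and Parseval,
\begin{equation}\label{eq:max}
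\bigl|\E[FGH\mid\mathbf V]\bigr|=\Bigl|\sum_\alpha\E_{a,b}\,\widehat F_a(\alpha)\widehat G_b(\alpha)h_\alpha(\nu)\Bigr|\le\max_\alpha N_\alpha .
\end{equation}
Let $|\alpha|$ be the number of nonzero $\alpha_i$. We fix a small $\theta>0$ and treat $|\alpha|\le\theta R$ and $|\alpha|>\theta R$ separately. Below, $o(1)$ tends to zero as $R\to\infty$, at a rate depending only on $C$.

\medskip
\emph{Step 1: the functions $h_\alpha$ are nearly multiplicative.} Put
\[
\delta_\alpha(u,v)=\bigl(h_\alpha(u+v)^2-h_\alpha(0)^2\bigr)^2+\bigl(h_\alpha(u)h_\alpha(v)-h_\alpha(0)h_\alpha(u+v)\bigr)^2 .
\]
Consider three choices of $(u,v)$, each independent of $\mathbf V$:
\begin{enumerate}
\item[(I)] $u,v$ are two samples of one fresh copy of $V$;
\item[(II)] $u$ is a sample of a fresh copy of $V$, and $v=\nu$ is independent of it;
\item[(III)] $u=0$ and $v=\nu$.
\end{enumerate}
We claim that in each case
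\begin{equation}\label{eq:defect}
\E\sum_\alpha\delta_\alpha(u,v)\le16C^2/\sqrt R ,
\end{equation}
and that this also holds when $\mathbf V$ has only $R-1$ factors.

Let $\pi$ be the law on $U^4$ obtained by drawing $V$ and then a uniform quadruple in $V^4$ with sum zero. If $\mathbf V$ has $j$ factors, then for fixed $u_1,\dots,u_4$,
\begin{equation}\label{eq:four}
\E\sum_\alpha\prod_{i=1}^4h_\alpha(u_i)=\E_{z\sim\pi^{*j}}\prod_{i=1}^4H(z_i+u_i).
\end{equation}
Suppose that a law $\pi'$ has density $\psi\le C^4$ with respect to $\pi$, and that $|f|\le1$. By symmetry, the mean of $f$ under $\pi^{*j}*\pi'$ equals
\[
\E\Bigl[f(q_1+\cdots+q_{j+1})\cdot\frac1{j+1}\sum_i\psi(q_i)\Bigr],\qquad q_i\sim\pi\text{ independent}.
\]
Since $\Var\psi\le C^4$, this is within $C^2/\sqrt{j+1}$ of the mean of $f$ under $\pi^{*(j+1)}$.

Expanding $\delta_\alpha$ gives products over the quadruples
\[
(u{+}v,u{+}v,u{+}v,u{+}v),\quad(0,0,u{+}v,u{+}v),\quad(0,0,0,0),\quad(u,u,v,v),\quad(u,v,0,u{+}v).
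\]
Each is a sum of two independent quadruples whose laws are at most $C^4\pi$. To see this, note that $\pi(q)\ge C^{-3}\PP\{q\in V^4\}$ for every $q$ with sum zero. In case (I), use the quadruple itself and the zero quadruple. In cases (II) and (III), use its $u$-part and its $v$-part, and apply covering to the latter.

So for $j\ge R-1$, the expectation of \eqref{eq:four} at each of these quadruples is within $2C^2/\sqrt R$ of one common number. The coefficients in the expansion sum to $0$, and their absolute values sum to $8$. This proves \eqref{eq:defect}.

\medskip
\emph{Step 2: small $|\alpha|$.} By \eqref{eq:op}, $N_\alpha^2\le h_\alpha(0)^2+(\E_\nu\delta_\alpha(0,\nu))^{1/2}$. Case (III) therefore gives
\[
\E\max_{|\alpha|\le\theta R}N_\alpha^2\le\E\max_{|\alpha|\le\theta R}h_\alpha(0)^2+o(1).
\]
Mixing and (F2) give $\E h_0(0)^2\le\lambda^2$. Given $\mathbf V$, choose $\alpha$ uniformly among the maximizers of $h_\alpha(0)^2$ over $0<|\alpha|\le\theta R$. Let $S=\{i:\alpha_i\ne0\}$ and $f=1_S/\sqrt{|S|}\in\mathbb R^R$. If there is no such $\alpha$, put $f=0$ and count the maximum as $0$. By symmetry the coordinates of $\E f$ are equal. Their sum is at most $\sqrt{\theta R}$, so $\|\E f\|_2\le\sqrt\theta$.

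Draw fresh samples $v_{i0},\dots,v_{i,k-1}$ of each $V_i$, and define
\[
H^\circ(\xi)=H\Bigl(\sum_i\Bigl(v_{i0}+\sum_{t=1}^{k-1}\xi_{it}v_{it}\Bigr)\Bigr),\qquad\xi\in(\F^{k-1})^R .
\]
Let $\phi^*$ be the frequency $(\alpha_i(v_{it}))_{i\le R,\,t\ge1}$. Given $\mathbf V$ and $\alpha$, the mean of $(-1)^{\sum_i\alpha_i(v_{i0})}\widehat{H^\circ}(\phi^*)$ is $h_\alpha(0)$. Hence $\E h_\alpha(0)^2\le\E\widehat{H^\circ}(\phi^*)^2$.

For a frequency $\phi$, let $S_\phi=\{i:\phi_i\ne0\}$. We have $S_{\phi^*}\subseteq S$, and each element of $S$ is missed with probability $2^{1-k}$. By Markov's inequality, $|S_{\phi^*}|\ge|S|/2$ except with probability $2^{2-k}$. Consider the vector
\[
p=\sum_{\phi\ne0}\widehat{H^\circ}(\phi)^2\,\frac{1_{S_\phi}}{\sqrt{|S_\phi|}} .
\]
It is nonnegative, has norm at most $1$, and depends only on the samples. When $|S_{\phi^*}|\ge|S|/2$, it satisfies $\widehat{H^\circ}(\phi^*)^2\le\sqrt2\langle f,p\rangle$. Applying mixing and (F2) to each coordinate of $p$ gives
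\[
\E\langle f,p\rangle=\E\bigl\langle f,\E[p\mid\mathbf V]\bigr\rangle\le\langle\E f,\E p\rangle+\lambda\le\sqrt\theta+\lambda .
\]
Altogether,
\begin{equation}\label{eq:low}
\E\max_{|\alpha|\le\theta R}N_\alpha^2\le\lambda^2+2^{2-k}+\sqrt2(\sqrt\theta+\lambda)+o(1).
\end{equation}

\medskip
\emph{Step 3: large $|\alpha|$.} By symmetry among the factors,
\begin{equation}\label{eq:sym}
\E\max_{|\alpha|>\theta R}N_\alpha^4\le\E\sum_\alpha\frac{|\alpha|}{\theta R}N_\alpha^4=\frac1\theta\,\E\sum_{\alpha:\,\alpha_R\ne0}N_\alpha^4 .
\end{equation}
Fix $V_1,\dots,V_{R-1}$ and $\alpha'=(\alpha_1,\dots,\alpha_{R-1})$. Let $h=h_{\alpha'}$ and $\delta=\delta_{\alpha'}$ be defined using these $R-1$ factors, so that
\[
h_\alpha(\nu)=\E_{u\in V_R}(-1)^{\alpha_R(u)}h(u+\nu).
\]
Define $s:U\to\F$ by $(-1)^{s(u)}=\sgn h(u)\sgn h(0)$, where $\sgn0=1$.

If $s(u+v)\ne s(u)+s(v)$, then $h(u)h(v)$ and $h(0)h(u+v)$ have weakly opposite signs. So $|h(0)h(u+v)|\le|h(u)h(v)-h(0)h(u+v)|$. We always have $h(0)^2\le|h(0)h(u+v)|+|h(u+v)^2-h(0)^2|$. Therefore
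\begin{equation}\label{eq:sign}
h(0)^4\,1\{s(u+v)\ne s(u)+s(v)\}\le2\delta(u,v).
\end{equation}
Also $|h(u+v)-h(0)(-1)^{s(u+v)}|=\bigl||h(u+v)|-|h(0)|\bigr|\le\delta(u,v)^{1/4}$. Combining the two bounds,
\[
h(u+v)=h(0)(-1)^{s(u)}(-1)^{s(v)}+r(u,v),\qquad|r(u,v)|\le4\,\delta(u,v)^{1/4}.
\]
Take Fourier coefficients in $u\in V_R$. If $s|_{V_R}=0$, the main term contributes nothing when $\alpha_R\ne0$. The triangle inequality, \eqref{eq:op} and Parseval give
\begin{equation}\label{eq:split}
\sum_{\alpha_R\ne0}N_\alpha^4\le8\,h(0)^4\,\|(-1)^{s(\nu)}\|_\op^4\,1\{s|_{V_R}\ne0\}+8\,\E_{u\in V_R,\,\nu}\,r(u,\nu)^4 .
\end{equation}

Let $\Delta$ be the linear functional that rigidity provides for $s$. If $\Delta=0$, then $\PP\{s|_{V_R}\ne0\}\le C\eta_V(s)$. If $\Delta\ne0$, covering gives $\PP\{s(\nu)\ne\Delta(\nu)\}\le C^2\eta_V(s)$, and so $\|(-1)^{s(\nu)}\|_\op\le\tau+2C\eta_V(s)^{1/2}$ by \eqref{eq:hyp}. This norm is also at most $1$. In both cases,
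\[
\|(-1)^{s(\nu)}\|_\op^4\;\PP\{s|_{V_R}\ne0\}\le2\tau^2+8C^2\eta_V(s).
\]

Now sum \eqref{eq:split} over $\alpha'$ and take expectations. Parseval gives $\sum_{\alpha'}h(0)^4\le1$. Two samples detect nonlinearity on $V$ with probability at least $C^{-2}$, so \eqref{eq:sign} and case (I) give $\E\sum_{\alpha'}h(0)^4\eta_V(s)=o(1)$. The terms involving $r$ contribute $o(1)$ by case (II). With \eqref{eq:sym}, we obtain
\begin{equation}\label{eq:high}
\E\max_{|\alpha|>\theta R}N_\alpha^4\le(16\tau^2+o(1))/\theta .
\end{equation}

Choose $\theta$, and then $k,\lambda,\tau$, in terms of $\varepsilon$ alone. For large $R$, \eqref{eq:low} and \eqref{eq:high} give $\E\max_\alpha N_\alpha\le\varepsilon/6$. By \eqref{eq:max}, the proof is complete.
\end{proof}

\section{Proofs of Theorems~\ref{thm:input} and~\ref{thm:fixed}}\label{app:reduction}

Let $\varphi(y,w)$ be a 3-CNF formula with $N$ variables in total. The list $y$ of public variables may be empty. A \emph{witness} for $y$ is a $w$ that satisfies $\varphi(y,\cdot)$. We call $\varphi$ \emph{unambiguous} if each $y$ has at most one witness.

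\subsection{Products of Polynomials Are Unbiased}
Fix integers $\ell,\rho\ge2$, and put $t_0=\ell^\rho$ and $t=t_0+\rho$. Let $A_j$ be the space of functions $\F^N\to\F$ of degree at most $j$, and let $A=A_{\ell t}$. Let $\mathcal I\subseteq A$ be spanned by the products $gp$, where $g\in A_3$ indicates the violation of a clause and $p\in A_{\ell t-3}$. Define
\begin{align*}
K&=\mathcal I+\{p\in A:\ p\text{ depends only on the public variables}\},\\
K_y&=\mathcal I+\{p\in A:\ p\text{ depends only on the public variables and }p(y)=0\}.
\end{align*}
Then $K=K_y+\operatorname{span}\{1\}$.

\begin{lemma}\label{lem:gap}
Let $\varphi$ be unambiguous. Let $K'=K$, or let $K'=K_y$ for some $y$ with no witness. If $\Delta$ is a nonzero linear functional on $A$ that vanishes on $K'$, and $a_1,\dots,a_\ell$ are independent and uniform in $A_t$, then
\[
\E(-1)^{\Delta(a_1\cdots a_\ell)}\le(1-2^{1-\ell})^\rho .
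\]
\end{lemma}

\begin{proof}
It suffices to find $p_{is}\in A_t$, for $i\in[\ell]$ and $s\in[\rho]$, such that
\begin{equation}\label{eq:diag}
\Delta(p_{1s_1}\cdots p_{\ell s_\ell})=1\quad\text{if and only if}\quad s_1=\cdots=s_\ell .
\end{equation}
Indeed, the average over one $a_i$ is the indicator that a linear form vanishes, so restricting $a_i$ to a subspace can only increase the expectation. After restricting each $a_i$ to the span of $p_{i1},\dots,p_{i\rho}$, the expectation equals $(1-2^{1-\ell})^\rho$.

\emph{Case 1: $\Delta$ vanishes on $A_{t_0}$.} Let $\mu$ be a monomial of least degree with $\Delta(\mu)=1$. Its degree exceeds $\ell^\rho$, so we may index $\ell^\rho$ of its variables by $[\ell]^\rho$. Split its other variables into $\ell$ groups of size at most $t-\ell^{\rho-1}$. Let $p_{is}$ be the product of the $i$th group and of the variables with index $z$ satisfying $z_s=i$.

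If all $s_i$ are equal, the product in \eqref{eq:diag} is $\mu$. Otherwise we can choose $z$ with $z_s\notin\{i:s_i=s\}$ for every $s$. The product then omits the variable indexed by $z$, and $\Delta$ vanishes on it by minimality.

\emph{Case 2: $\Delta$ is nonzero on $A_{t_0}$.} Identify a subcube of $\F^N$ with its indicator $q$. Call it \emph{live} if $\Delta(qp)=1$ for some $p\in A_{t_0}$. Start with the whole cube, which is live. While there are fewer than $\rho$ parts and some variable splits a part into two live parts, perform such a split. Every part has codimension less than $\rho$. If we reach $\rho$ parts $q_s$, choose $p_s\in A_{t_0}$ with $\Delta(q_sp_s)=1$. Then $p_{1s}=q_sp_s$ and $p_{is}=q_s$ for $i\ge2$ satisfy \eqref{eq:diag}.

Suppose instead that the process stops earlier. For each part $q$ and each variable $z_i$, exactly one of $qz_i$ and $q(1+z_i)$ is live. This determines a point $z^q$ of the subcube $q$ with $\Delta(q(z_i+z_i^q)p)=0$ for all $i$ and all $p\in A_{t_0}$. Induction on the degree gives
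\[
\Delta(qp)=p(z^q)\Delta(q)\qquad(p\in A_{t_0}).
\]
Since $q$ is live, $\Delta(q)=1$. Since $\Delta$ vanishes on $\mathcal I$, the point $z^q$ satisfies every clause. Summing over the parts, $\Delta(p)=\sum_qp(z^q)$ on $A_{t_0}$.

The points $z^q$ are distinct, so their public parts are distinct by unambiguity. If $K'=K_y$, these public parts also differ from $y$. Hence some product $p$ of fewer than $\rho$ public literals equals $1$ at exactly one $z^q$ and, when $K'=K_y$, vanishes at $y$. Then $p\in K'$ and $\Delta(p)=1$, a contradiction.
\end{proof}

\subsection{The Reduction}

\begin{theorem}\label{thm:red}
Fix $n,\varepsilon,\gamma,M$ as in the boxed problem, and fix $\gamma'>0$. Given $\varphi$, a randomized algorithm running in time $2^{O(N^{\gamma'})}$ outputs $d$ and $\Omega\subseteq[d]^n$, with $N\le d\le2^{O(N^{\gamma'})}$. Given also $y$, a deterministic procedure with the same time bound either correctly reports that $y$ has no witness, or outputs $\Y^y\in\{\pm1\}^\Omega$. If $\varphi$ is unambiguous, then with probability at least $1-2e^{-d}$ all of the following hold.
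\begin{enumerate}
\item[(a)] The pattern $\Omega$ is admissible.
\item[(b)] For every $y$ with a witness, $\Y^y=\T_\Omega$ for a tensor
\begin{equation}\label{eq:T}
\T_{i_1\cdots i_n}=u_1(i_1)u_2(i_2)u_3(i_3)(-1)^{p(i_1)q(i_2)},
\end{equation}
where $u_1,u_2,u_3\in\{\pm1\}^d$, $p,q\in\{0,1\}^d$, and $p$ has at most $\varepsilon d$ ones.
\item[(c)] For every $y$ with no witness for which $\Y^y$ is output, $|\avg_\Omega(\Y^y\boxdot\mathcal X)|\le\varepsilon$ for all $\mathcal X\in\mathcal C$.
\end{enumerate}
\end{theorem}

The tensor \eqref{eq:T} has Tucker rank at most $(2,2,1,\dots,1)$ and CP rank at most two. It differs from a rank-one sign tensor in at most an $\varepsilon$ fraction of its entries.

\begin{proof}
\emph{Parameters.} Choose $\ell\ge2$ with $2^{1-\ell}\le\varepsilon$. Take $k,\lambda,\tau$ from Theorem~\ref{thm:amp} for $\varepsilon/4$. Choose $\rho\ge2$ and $\zeta>0$ with $(1-2^{1-\ell})^\rho+2\ell\zeta\le\tau^4$. This fixes $t$. Put $D_0=\lceil t/\gamma'\rceil$ and $m_0=\lceil(N+1)^{t/D_0}\rceil$, and choose $h$ with $(1-2^{1-D_0})^h\le\zeta$. Let $E=(\F^{m_0})^h$, whose dimension is $m=O(N^{\gamma'})$.

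\emph{The product $ab$.} Since $\dim A_t\le(N+1)^t$, there is a linear surjection $\Lambda_0:(\F^{m_0})^{\otimes D_0}\to A_t$. Define a surjection $\Lambda:E^{\otimes D_0}\to A_t$ by
\[
\Lambda(c_1\otimes\cdots\otimes c_{D_0})=\sum_{j=1}^h\Lambda_0\bigl(c_1^{(j)}\otimes\cdots\otimes c_{D_0}^{(j)}\bigr).
\]
Let $a_1,\dots,a_\ell$ be the images of independent random pure tensors. By \eqref{eq:dist},
\begin{equation}\label{eq:bias}
0\le\E(-1)^{W(a_i)}\le\zeta\quad\text{for every nonzero linear functional $W$ on $A_t$.}
\end{equation}
Put $a=a_1\cdots a_{\ell-1}$, $b=a_\ell$ and $\nu=ab$. Then $\nu$ is the image of a random pure tensor under a linear surjection $\Phi:E^{\otimes\ell D_0}\to A$.

Let $K'$ and $\Delta$ be as in Lemma~\ref{lem:gap}. By \eqref{eq:op},
\[
\|(-1)^{\Delta(\nu)}\|_\op^4\le\E(-1)^{\Delta((a+a')(b+b'))}.
\]
The exponent is affine in each of the $2\ell$ independent polynomials involved. By \eqref{eq:bias}, replacing them one at a time by uniform elements of $A_t$ changes the expectation by at most $2\ell\zeta$. For uniform polynomials the expectation is $\E_b(\E_a(-1)^{\Delta(ab)})^2$, and the inner mean lies in $[0,1]$. Lemma~\ref{lem:gap} now shows that \eqref{eq:hyp} holds in $A/K'$.

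\emph{Labels.} Take $V\subseteq A$ and $C$ from Lemma~\ref{lem:quot}, applied to $\Phi$ and $K$. Choose $R\ge R_0(\varepsilon/4,C)$ with $(1-1/C)^R\le\varepsilon/4$. Form $x_1,x_2,x_3\in A$ as in Theorem~\ref{thm:amp}. Fix a complement $\bar A$ of $K$ in $A$, and write $\bar x$ for the projection onto $\bar A$ along $K$. Define the labels
\[
L_1=(\bar x_1,a),\qquad L_2=(\bar x_2,b),\qquad L_3=\bar x_3 .
\]
They do not depend on $y$. Theorem~\ref{thm:amp}, applied in $A/K$, gives for all $[-1,1]$-valued $F,G,H$
\begin{equation}\label{eq:labels}
\bigl|\E F(L_1)G(L_2)H(L_3)-\E F(L_1)\,\E G(L_2)\,\E H(L_3)\bigr|\le\varepsilon/4 .
\end{equation}

\emph{Observed values.} If $y$ has a witness $w$, then the evaluation $\ev$ at $(y,w)$ vanishes on $K_y$ and has $\ev(1)=1$. So if $1\in K_y$, the procedure reports that there is no witness. Otherwise let $\varpi$ be the linear functional on $A$ that vanishes on $K_y+\bar A$ and has $\varpi(1)=1$. It is computable by linear algebra. Put
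\[
Y^y(L_1,L_2)=(-1)^{\varpi(ab)} .
\]

Suppose that $y$ has a witness. Then $\ev(x)=\ev(\bar x)+\varpi(x)$ for all $x\in A$. Since $x_1+x_2+x_3=ab$,
\begin{equation}\label{eq:yes}
Y^y(L_1,L_2)=(-1)^{\ev(\bar x_1)+\ev(\bar x_2)+\ev(\bar x_3)+\ev(a)\ev(b)} .
\end{equation}
Moreover, $\PP\{\ev(a)=1\}\le2^{1-\ell}\le\varepsilon$ by \eqref{eq:bias}.

Suppose that $y$ has no witness and $1\notin K_y$. Then $Y^y=\prod_i(-1)^{\varpi(x_i)}$, and both $\bar x_i$ and $\varpi(x_i)$ are functions of the class of $x_i$ in $A/K_y$. We absorb these signs into $F,G,H$ and apply Theorem~\ref{thm:amp} in $A/K_y$. If the image of $V_1+\cdots+V_R$ contains $1$, translation by $1$ shows that $(-1)^{\varpi(x_3)}H(\bar x_3)$ has conditional mean zero. By Lemma~\ref{lem:quot}(ii), this condition fails with probability at most $\varepsilon/4$. Hence
\begin{equation}\label{eq:no}
\bigl|\E\,Y^y(L_1,L_2)F(L_1)G(L_2)H(L_3)\bigr|\le\varepsilon/2 .
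\end{equation}

\emph{The pattern.} The labels are computed from $O(m)$ random bits. Regard these as a uniform seed in $[d_0]$, where $d_0=2^{O(N^{\gamma'})}$. Pad the seed so that $d_0\ge N$ and the bounds on $M(d)$ hold for $d\ge d_0$. Put $d=d_0^{\lceil2/\gamma\rceil}$. In mode $j\le3$, give the index $i$ the label $l_j(i)$ that $L_j$ takes on the seed $i\bmod d_0$. A uniform index then has a label distributed as $L_j$. For $\mathbf i=(i_1,\dots,i_n)$ define
\[
\mu(\mathbf i)=d^{-n}\,\frac{\PP\{L_j=l_j(i_j)\text{ for }j=1,2,3\}}{\prod_{j\le3}\PP\{L_j=l_j(i_j)\}}\le\frac{d_0^2}{d^n}\le\frac1M .
\]
This is the law obtained by drawing $(L_1,L_2,L_3)$, then independent uniform indices with these labels, and independent uniform indices in the remaining modes. Thus \eqref{eq:labels} and \eqref{eq:no} give, for $\mathcal X\in\mathcal C$ and $y$ as in (c),
\begin{equation}\label{eq:mu}
|\E_\mu\mathcal X-\avg(\mathcal X)|\le\varepsilon/4,\qquad|\E_\mu(\Y^y\boxdot\mathcal X)|\le\varepsilon/2,
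\end{equation}
where $\Y^y_{\mathbf i}=Y^y(l_1(i_1),l_2(i_2))$.

Include each $\mathbf i$ in $\Omega$ independently with probability $M\mu(\mathbf i)$. Since $\Omega$ lies in the support of $\mu$, \eqref{eq:yes} gives (b). For any fixed sign tensor $\mathcal X$, Bernstein's inequality gives
\[
\PP\Bigl\{\Bigl|\sum_{\mathbf i\in\Omega}\mathcal X_{\mathbf i}-M\,\E_\mu\mathcal X\Bigr|>2\sqrt{ndM}\Bigr\}\le2e^{-3nd/2},
\]
because $2\sqrt{ndM}\le\varepsilon M/4$. Apply this to all rank-one sign tensors and their products with all the $\Y^y$. There are at most $(1+2^N)2^{nd}\le2^{5nd/3}$ of these, so the total failure probability is at most $2e^{-d}$. Outside the failure event, the all-ones tensor gives $\bigl||\Omega|-M\bigr|\le\varepsilon M/4$. Each of these averages over $\Omega$ is then within $\varepsilon/2$ of its mean under $\mu$. With \eqref{eq:mu} and convexity, this proves (a) and (c).
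\end{proof}

\subsection{Using the Completed Tensor}

\begin{lemma}\label{lem:test}
There is a deterministic polynomial-time test with input $(\Omega,\Y,\hT)$ that behaves as follows.
\begin{enumerate}
\item[(i)] It accepts if $\disc(\Omega)\le\varepsilon$, $\Y=\T_\Omega$ for a tensor of the form \eqref{eq:T}, and $\err(\hT,\T)\le1-20\varepsilon$.
\item[(ii)] It rejects, for every $\hT$, if $|\avg_\Omega(\Y\boxdot\mathcal X)|\le\varepsilon$ for all $\mathcal X\in\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clip $\hT$ to $[-1,1]$, which does not increase its error. For each mode-$3$ fiber $v\in[-1,1]^d$ of $\hT$, form the matrix
\[
B_v(i_1,i_2)=\frac1{|\Omega|}\sum_{i_3,\dots,i_n:\ \mathbf i\in\Omega}\Y_{\mathbf i}\,v(i_3).
\]
Estimate $\|B_v\|_{\infty\to1}$ by (F3), and accept if some estimate exceeds $3\varepsilon$. In case (ii) every norm is at most $\varepsilon$, so the test rejects.

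In case (i), $\avg(\hT\boxdot\T)\ge10\varepsilon$. Every mode-$3$ fiber of $\T$ is $\pm u_3$, so some fiber $v$ of $\hT$ has $|\langle v,u_3\rangle|\ge10\varepsilon d$. Let $X(i_1,i_2)=u_1(i_1)u_2(i_2)(-1)^{p(i_1)q(i_2)}$. Then $\langle B_v,X\rangle$ is the average of $u_3(i_3)v(i_3)$ over $\Omega$, so its absolute value is at least $9\varepsilon$. The identity
\[
(-1)^{pq}=\tfrac12\bigl(1+(-1)^p+(-1)^q-(-1)^{p+q}\bigr)
\]
writes $X$ as half the sum of four rank-one sign matrices. Hence $\|B_v\|_{\infty\to1}\ge9\varepsilon/2$, and the test accepts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:input}]
Suppose that such an algorithm exists. Given a formula on $N_0$ variables, apply (F4) to obtain $\varphi$ on $N$ variables, with $N_0\le N=O(N_0^c)$ for a constant $c$. Apply Theorem~\ref{thm:red} with no public variables and $\gamma'=\gamma_0/c$. Reject if the procedure reports that there is no witness. Otherwise run the completion algorithm on $(\Omega,\Y)$, stopping it at its time bound. Reject if it returns no tensor, and otherwise apply Lemma~\ref{lem:test}.

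If the original formula is unsatisfiable, then $\varphi$ is unambiguous, and we accept with probability at most $2e^{-d}\le2e^{-N_0}$. If it is satisfiable, we accept with probability at least a constant times $1/N_0$. Repeating $O(N_0)$ times decides 3SAT with bounded error in time $2^{O(N_0^{\gamma_0})}$. This contradicts Hypothesis A.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take the language and $\gamma_0$ from Hypothesis B. For input length $j$, write its verifier as a circuit and introduce one variable for each gate. This gives an unambiguous formula $\varphi_j(y,w)$ on $N=O(j^c)$ variables, in which $y$ has a witness exactly when it belongs to the language. Apply Theorem~\ref{thm:red} with $\gamma'=\gamma_0/c$, and fix an outcome $\Omega_j$ satisfying (a)--(c). It serves all $y$ of length $j$, and $d_j\ge N\ge j$.

Suppose that polynomial-size circuits meet the goal on $\Omega_j$ for all large $j$. Compose the procedure $y\mapsto\Y^y$, the completion circuit, and the test of Lemma~\ref{lem:test}, with $\Omega_j$ built in. Reject if there is no output to test. The result decides the language with circuits of size $2^{O(j^{\gamma_0})}$, which contradicts Hypothesis B.
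\end{proof}

\end{document}
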